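# On Solving Restricted Disjunctive Temporal Problems of Quadratic Size in Truly Subcubic Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted disjunctive temporal problem (RDTP) asks for a schedule of $N$ events under constraints of three types: (Type 1) a bound on the difference of two events, (Type 2) a choice among any number of intervals for one event, and (Type 3) a choice between two intervals for two events. On inputs of size $O(N^2)$, the best previous running times we know of are $O(N^5)$ in general and $O(N^3)$ without Type 3 constraints. We first give an elementary *deterministic* algorithm that solves all such inputs in $O(N^3)$ time. Our main result is a zero-error *randomized* algorithm that solves them in $O(N^{2.997})$ expected time. For an arbitrary RDTP with real constants, $M$ Type 1 constraints and $K$ disjuncts in the remaining constraints, its expected running time is $\tilde O(M+N^{2.997}+KN^{0.997})$. The algorithm is a reduction to the min-plus matrix product, and the exponents come from recent subcubic algorithms for that product. We also show that any truly subcubic algorithm for RDTPs of quadratic size yields one for the decision version of weighted graph diameter.

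## Introduction

Planners and schedulers repeatedly have to decide whether a set of metric constraints on events can be met. In a simple temporal problem (STP), the events are real variables $X_0,X_1,\ldots,X_N$ with $X_0=0$, and each constraint bounds the difference of two of them. Shortest paths solve STPs (see (Dechter *et al.* 1991)). Allowing disjunctions of such constraints gives the disjunctive temporal problem, which is NP-complete (see (Stergiou and Koubarakis 1998)).

Kumar (2005) identified a tractable class between the two. In an RDTP, every constraint has one of the following forms:

- (Type 1) $L\le X_b-X_a\le U$;
- (Type 2) $X_a\in[L_1,U_1]\vee\cdots\vee X_a\in[L_j,U_j]$;
- (Type 3) $X_a\in[L_1,U_1]\vee X_b\in[L_2,U_2]$.

Intervals are nonempty, and an infinite end point imposes nothing. Let $M$, $Q$ and $R$ count the constraints of the three types. Let $K_2$ be the total number of disjuncts in Type 2 constraints, and let $K=K_2+2R$, which we assume is positive. The *size* of the input is $N+M+K$.

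Kumar's deterministic algorithm takes $O((Q+R)^3d_{max}^2+(Q+R)^2NM)$ time, where $d_{max}$ is the largest number of disjuncts in a constraint. He also gave a randomized algorithm based on random walks. Comin and Rizzi (2018) improved on both by combining shortest paths with 2-SAT, and obtained
$$O\big(NM+Q(M+N\log N)+NK_2R+R^2\big).$$
When $R=0$, they have a separate algorithm in which $NK_2$ replaces the last two terms. The study (Sartori *et al.* 2023) reports these as the state of the art, and we know of no later improvement. Polynomial-time solvability extends to all median-closed semilinear constraints (see (Bodirsky and Mamino 2018)), but our concern here is the running time.

In this paper, we will first reduce the cost of the disjunctions to $O(NK+K\log K)$, deterministically (Theorem 1). We will then show that even the factor $N$ per disjunct can be reduced polynomially (Theorem 2). For inputs of size $O(N^2)$, the bounds compare as follows.

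| | Types 1 and 2 | Types 1, 2 and 3 |
|---|---|---|
| Comin and Rizzi | $O(N^3)$ | $O(N^5)$ |
| Theorem 1 (deterministic) | $O(N^3)$ | $O(N^3)$ |
| Theorem 2 (expected time) | $O(N^{2.997})$ | $O(N^{2.997})$ |

Faster shortest paths alone do not give Theorem 2. Even when all distances are known, tightening the bound on one event requires an inspection of the other $N$. There can be $K$ tightenings, each caused by the previous one, so the inspections cannot simply be collected into a matrix product. We will instead guess an order on the bounds, show that propagation *along* this order can be batched, and repair the order in $O(\log K)$ expected rounds.

## Min-Plus Products and Distances

In this section, we will collect the external results that we use. We charge unit cost for adding, subtracting or comparing reals, and for drawing a uniform random index. The notation $\tilde O$ hides factors polylogarithmic in the input size. No bound in this paper depends on the magnitudes of the constants.

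The *min-plus product* of matrices $A$ and $B$ has entries $\min_j(A[i,j]+B[j,l])$. Alman and Vassilevska Williams (2026) gave the first truly subcubic algorithms for it. We use the following later bound: the min-plus product of two $n\times n$ matrices with finite real entries can be computed deterministically in $O(n^{2.99306273})$ time, using only additions, subtractions and comparisons on the reals (Theorem 1.1 of (Essayag and Zabokritskiy 2026)). Entries $+\infty$ cause no difficulty. If the finite entries have absolute value at most $Z>0$, we replace $+\infty$ by $4Z$ and read every output above $2Z$ as $+\infty$.

Throughout, $\varepsilon\in(0,1]$ is any constant for which the real min-plus product has a deterministic $O(n^{3-\varepsilon})$ algorithm. In particular, we may take $\varepsilon=0.0069$.

The *distance graph* has an edge from $u$ to $v$ of weight $w$ for each inequality $X_v-X_u\le w$ given by a Type 1 constraint. These constraints are consistent exactly when it has no negative cycle. We write $dist$ for its distances. The *terminals* are $X_0$ and the events occurring in Type 2 or Type 3 constraints, and $H\le\min(N,K)+1$ is their number.

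Both of our algorithms begin with a *distance stage*. It either finds that the Type 1 constraints are inconsistent, or returns a solution $\pi$ of them together with the distances from all terminals to all events. Let $T\ge HN$ denote its running time. The method of (Johnson 1977), with Fibonacci heaps, gives
$$T=O(NM+H(M+N\log N)).$$
Alternatively, $O(\log N)$ min-plus squarings detect a negative cycle or produce all distances, after which $\pi(v)=\min_u dist(u,v)$ is a solution up to a common shift. This gives $T=\tilde O(M+N^{3-\varepsilon})$. From now on we assume that the Type 1 constraints are consistent.

## Restricted Disjunctions Revisited

In this section, we will express an RDTP as a 2-SAT formula whose implication graph has a short description. That only pairwise conflicts matter was observed by Kumar, and the use of 2-SAT is due to Comin and Rizzi. Our Boolean variables will stand for one-sided bounds, as in the encoding of (Hochbaum *et al.* 1993).

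A *bound* is a statement $X_a\le p$ (an upper bound) or $X_a\ge q$ (a lower bound) about a terminal, with a finite constant.

**Lemma 1:** In $\tilde O(K)$ time, which is dominated by sorting the end points, the Type 2 and Type 3 constraints and the equation $X_0=0$ can be rewritten as $O(K)$ clauses $\beta\vee\beta'$ of bounds.

**Proof:** Sort the intervals of a Type 2 constraint and merge overlapping ones, obtaining $[L_1,U_1],\ldots,[L_j,U_j]$ from left to right. The constraint is the conjunction of $X_a\ge L_1$, $X_a\le U_j$, and $(X_a\le U_i\vee X_a\ge L_{i+1})$ for $i<j$. A Type 3 constraint becomes four clauses by distributivity, and $X_0=0$ becomes two bounds. We write a single bound $\beta$ as $\beta\vee\beta$. A clause with an infinite end point is true and is dropped. ∎

Let $\Phi$ have one Boolean variable for each distinct bound in these clauses, and let it consist of:

- (a) the clauses of Lemma 1;
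- (b) $\neg(X_a\le p)\vee\neg(X_b\ge q)$, whenever $p+dist(a,b)<q$ (possibly with $a=b$);
- (c) $\neg\beta\vee\beta'$, whenever $\beta$ and $\beta'$ bound the same event from the same side and $\beta$ is strictly tighter.

**Lemma 2:** The RDTP is consistent if and only if $\Phi$ is satisfiable. A satisfying assignment yields a schedule in $O(K+HN)$ time.

**Proof:** Given a schedule, make exactly the bounds that it meets true. Clauses (a) and (c) hold, and so do clauses (b), because $X_b\le X_a+dist(a,b)$.

Conversely, take a satisfying assignment. For each terminal $a$, let $p_a$ be the least constant in a true upper bound on $X_a$, or $+\infty$ if there is none. Choose $\theta$ so that $\pi(b)+\theta\ge q$ for every true lower bound $X_b\ge q$, and set
$$X_v=\min\Big\{\pi(v)+\theta,\ \min_a\big(p_a+dist(a,v)\big)\Big\}.$$
For an edge $(u,v)$ of weight $w$, each term for $v$ is at most the corresponding term for $u$ plus $w$. Hence the Type 1 constraints hold. Every true upper bound holds because $dist(a,a)=0$. Every true lower bound holds by (b) and the choice of $\theta$. Each clause of Lemma 1 contains a true bound, so the remaining constraints hold too, including $X_0=0$. ∎

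The *implication graph* of $\Phi$ has the literals as nodes, and edges $\neg x\to y$ and $\neg y\to x$ for each clause $x\vee y$. By *components* we always mean strongly connected components. The formula is satisfiable exactly when no component contains a literal and its negation. In that case, given any topological order of the components, we satisfy it by making the later of each two complementary literals true (see (Aspvall *et al.* 1979)). This graph may have $\Theta(K^2)$ edges, so we will not write it down.

**Definition 1** (*keyed graphs*): A *keyed graph* has $k$ nodes, divided into $n$ nonempty *tracks*. Node $x$ has a track $c(x)$ and a real *key* $\kappa(x)$. The keys on a track are distinct and are given in sorted order. We are also given a list of $e$ *explicit* edges, and an $n\times n$ matrix $D$ over $\mathbb R\cup\{+\infty\}$ with zero diagonal. Besides the explicit edges, there is an *implicit* edge $x\to z$ whenever
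$$\kappa(x)+D[c(x),c(z)]<\kappa(z).$$

In particular, each node has an implicit edge to every node with a larger key on its own track.

**Lemma 3:** The implication graph of $\Phi$ is a keyed graph with $n\le4H$ and $k,e=O(K)$. Once the bounds are sorted, its description can be built in $O(K+H^2)$ time.

**Proof:** Give $X_a\le p$ the key $p$, and $X_a\ge q$ the key $-q$. Give the negation of a bound the negative of that bound's key. Each terminal $a$ has four tracks: its upper bounds $\mathrm{up}(a)$, its lower bounds $\mathrm{lo}(a)$, and their negations $\neg\mathrm{up}(a)$ and $\neg\mathrm{lo}(a)$. Empty tracks are discarded. The implicit edges within tracks are then exactly the edges of clauses (c). Set
$$D[\mathrm{up}(a),\neg\mathrm{lo}(b)]=D[\mathrm{lo}(b),\neg\mathrm{up}(a)]=dist(a,b),$$
and let all other off-diagonal entries be $+\infty$. The two resulting conditions, $p+dist(a,b)<q$ and $-q+dist(a,b)<-p$, give exactly the edges of clauses (b). The edges of clauses (a) are listed explicitly. ∎

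## Faster Algorithms for RDTPs

Figure 1 shows the procedure justified by the previous section. Outside step (3), it takes $O(T+K\log K)$ time. We will give two implementations of that step.

> **ALGORITHM:** SOLVE-BY-COMPONENTS
> **INPUT:** An RDTP.
> **OUTPUT:** A schedule, or "inconsistent".
> (1) Run the distance stage. If there is a negative cycle, RETURN "inconsistent".
> (2) Build the keyed graph of Lemma 3.
> (3) Compute its components in topological order.
> (4) If a component contains complementary literals, RETURN "inconsistent".
> (5) Read off a satisfying assignment, and RETURN the schedule of Lemma 2.
> **END ALGORITHM**

Figure 1: The common outline of both algorithms.

### An Elementary Deterministic Algorithm

Here it suffices to keep one edge per node and track, as in the chain compression of (Jagadish 1990).

**Lemma 4:** The components of a keyed graph can be computed in topological order in $O(nk+e)$ time.

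**Proof:** For each node $x$ and track $c$, keep only the implicit edge from $x$ to $c$ whose head has the least key. This keeps the edge from each node to the next one on its track. Every discarded edge is therefore replaced by a path, and reachability is unchanged. The kept edges from one track to another are found by merging their sorted key lists, after shifting the first by the appropriate entry of $D$. Over all pairs of tracks this takes $O(nk)$ time. Now apply the linear-time algorithm of (Tarjan 1972). ∎

Lemmas 1 to 4 give the following result.

**Theorem 1:** An RDTP can be solved deterministically in $O(T+HK+K\log K)$ time. Without fast matrix products, this is $O(NM+H(M+N\log N)+HK+K\log K)$.

### A Randomized Algorithm Based on Min-Plus Products

In this subsection, we fix a keyed graph with $k\ge2$ nodes and write
$$F(n,k)=n^{1-\varepsilon/2}\,k+n^{1+\varepsilon/2}\,k^{1-\varepsilon/2}.$$
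We will compute its components in $\tilde O(e+F(n,k))$ expected time by repeatedly improving a tentative answer.

**Definition 2** (*arrangements*): Consider an ordered partition of the nodes into *groups*. An edge is *backward* if its head lies in an earlier group than its tail. The partition is an *arrangement* if (i) each group lies within one component, and (ii) no implicit edge within a track is backward.

The singletons, sorted by track and then by key, form an arrangement. If an arrangement has no backward edge, every cycle stays within a group. By (i), its groups are then exactly the components, in topological order.

**Definition 3** (*pieces and balls*): Given an arrangement, contract each group to a vertex. Give backward edges length 1 and all other edges length 0. A *piece* $W$ is any set of groups, and $|W|$ is their number. For $A\subseteq W$, the *out-ball* $B^+_W(A,r)$ consists of the groups reachable from $A$ by a path inside $W$ of length at most $r$. The *in-ball* $B^-_W(A,r)$ consists of the groups that reach $A$ in this way.

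These lengths are unrelated to the weights of the distance graph. We will first show that balls in disjoint pieces can be computed together cheaply. Put
$$g=\min(n,\lfloor k/n\rfloor),\qquad t=\lceil n\,g^{-\varepsilon/2}\rceil .$$
Then $1\le g\le n$, $ng\le k$, and $kt=O(kn\,g^{-\varepsilon/2})=O(F(n,k))$.

For a set $P$ of nodes on distinct tracks, define its *profile* $y_P$ by
$$y_P[c]=\min_{x\in P}\big(\kappa(x)+D[c(x),c]\big).$$
Some node of $P$ has an implicit edge to $z$ if and only if $y_P[c(z)]<\kappa(z)$.

**Lemma 5:** The profiles of $m$ sets can be computed in $O((1+m/g)\,n^2g^{1-\varepsilon})$ time.

**Proof:** Represent $P$ by a row with entry $\kappa(x)$ in column $c(x)$ for each $x\in P$, and $+\infty$ elsewhere. The profiles are the rows of the min-plus product of this $m\times n$ matrix with $D$. The product splits into $\lceil m/g\rceil\lceil n/g\rceil^2$ products of $g\times g$ matrices, each costing $O(g^{3-\varepsilon})$. ∎

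Figure 2 computes a ball of radius zero. The *predecessor* of a node is the node with the next smaller key among those on the same track and in the same piece.

> **ALGORITHM:** CLOSE
> **INPUT:** A piece $W$ and a set $A\subseteq W$.
> **OUTPUT:** $B^+_W(A,0)$.
> (1) Let $P=\emptyset$. Let $y$ be the all-$(+\infty)$ vector, which is not stored until step (2c) is first executed.
> (2) For each group $C$ of $W$, in the order of the arrangement:
>   (a) Accept $C$ if $C\in A$, or if some node $z\in C$:
>     (A) has an explicit edge from an accepted group of $W$, or
>     (B) has an implicit edge from a node of $P$, or
>     (C) satisfies $y[c(z)]<\kappa(z)$.
>   (b) If $C$ is accepted, add to $P$ each node of $C$ whose predecessor is absent or lies in an unaccepted group.
>   (c) If $|P|\ge t$: request $y_P$, set $y\leftarrow\min(y,y_P)$ entrywise, and empty $P$.
> (3) RETURN the accepted groups.
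> **END ALGORITHM**

Figure 2: Propagation along an arrangement. Requests from different pieces are answered together.

**Lemma 6:** CLOSE is correct. It can be run on any family of disjoint pieces in total time $O(e+F(n,k))$.

**Proof:** Let $B=B^+_W(A,0)$. A group of $W$ belongs to $B$ exactly when it is in $A$ or receives an edge from an earlier group of $B$.

Consider the nodes of one track within $W$, in increasing key order. By (ii), their groups occur in nondecreasing order, and those lying in $B$ form a suffix. Call the first node of a nonempty suffix a *leader*. It lies in the earliest group of the suffix. As its key is the least, it has an implicit edge to every node to which any member of the suffix has one.

Suppose that all groups before $C$ have been decided correctly. Then step (2b) has inserted exactly the leaders in those groups. Each of them is still in $P$ or has been incorporated into $y$. Tests (B) and (C) therefore detect exactly whether $z$ receives an implicit edge from an earlier group of $B$, and test (A) does the same for explicit edges. So $C$ is decided correctly.

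For the running time, all predecessors are found in $O(k)$ time by distributing the sorted tracks among the pieces. Since $|P|<t$ whenever a node is tested, all tests together take $O(e+kt)$ time.

We run the scans in rounds. In a round, each unfinished scan continues until it ends or makes a request, and then all requests are answered by one application of Lemma 5. Each request uses up at least $t$ leaders. One piece has at most $n$ leaders, and all pieces together have at most $k$. Hence at most $n/t$ rounds contain requests, and there are at most $k/t$ requests in all. Using $ng\le k$, their total cost is
$$O\Big(\Big(\frac nt+\frac k{tg}\Big)n^2g^{1-\varepsilon}\Big)=O\Big(\frac{kn^2g^{-\varepsilon}}t\Big)=O(kn\,g^{-\varepsilon/2})=O(F(n,k)).$$
This also covers the $O(n)$ time per request for storing and updating $y$, since $g^\varepsilon\le n$. ∎

**Lemma 7:** Given disjoint pieces $W_j$, sets $A_j\subseteq W_j$ and integer radii $0\le r_j\le r$, all the balls $B^+_{W_j}(A_j,r_j)$ can be computed in total time $O((r+1)(e+F(n,k)))$. The same holds for in-balls.

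**Proof:** Lemma 6 handles radius zero. To increase the radius of a ball $B$ by one, add every group of its piece that receives an edge from $B$, and apply CLOSE to the result. This is correct because, on a path of length $i+1$, the last backward edge starts within the ball of radius $i$, and all later edges have length zero.

It remains to find the groups that receive an edge from $B$. Explicit edges cost $O(e)$ over all pieces. For implicit edges, it suffices to use the leaders of $B$, which the preceding call of CLOSE found. If there are fewer than $t$, test each against each node of the piece. Otherwise, compute their profile. This takes $O(kt)$ tests and one batch of at most $k/t$ profiles, which is within the bound of Lemma 6.

For in-balls, negate the keys, transpose $D$, and reverse the explicit edges and the order of the groups. The result is the reversed graph, as a keyed graph with an arrangement in which every edge keeps its length. ∎

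We now use balls to improve an arrangement. The procedure in Figure 3 is a variant of the directed low-diameter decomposition of (Bernstein *et al.* 2022). Classifying vertices by sampling and cutting at a random radius come from there. Obtaining a balanced cut from a few multi-source searches comes from (Ashvinkumar *et al.* 2024). Our repeated use of it with lengths 0 and 1 resembles the separator hierarchy of (Bernstein *et al.* 2019), and (Haeupler *et al.* 2025) also use such decompositions in reductions for reachability. We prove all the properties that we need. Put
$$\ell=\lceil\log_2k\rceil,\quad \lambda=\lceil\log_{4/3}k\rceil,\quad \rho=8\lambda,\quad \Delta=(\ell+1)\rho,\quad s=\lceil8\ln(8k\lambda)\rceil .$$

> **ALGORITHM:** SPLIT
> **INPUT:** A piece $W$ with $|W|\ge2$. All balls are taken inside $W$.
> **OUTPUT:** An ordered partition of $W$, possibly with one part marked *settled*; or "fail".
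> (1) Draw $s$ groups from $W$ independently and uniformly, and compute the in-ball and out-ball of radius $\Delta$ of each. Call a group $v$ *out-heavy* if $B^+(v,\Delta)$ contains at least $s/2$ of the draws, and *in-heavy* if $B^-(v,\Delta)$ does.
> (2) If some $v$ is both out-heavy and in-heavy:
>   (a) Draw $r$ uniformly from $\{\Delta,\ldots,\Delta+\rho-1\}$. Let $S=B^+(v,r)$ and $S'=B^-(v,r)$.
>   (b) If $|S|$ or $|S'|$ is below $|W|/4$, RETURN "fail".
>   (c) RETURN $(W\setminus S,\ S\cap S',\ S\setminus S')$, with the middle part settled.
> (3) Otherwise, if at least $|W|/2$ groups are not out-heavy, let $A_0$ be the set of these groups. For $i=0,1,\ldots$:
>   (a) If $|B^+(A_i,(i+1)\rho)|\le3|W|/4$: draw $r$ uniformly from $\{i\rho,\ldots,(i+1)\rho-1\}$, let $S=B^+(A_i,r)$, and RETURN $(W\setminus S,\ S)$.
>   (b) If $|A_i|=1$, RETURN "fail".
>   (c) Divide $A_i$ as evenly as possible into two sets. Let $A_{i+1}$ be one with the larger out-ball of radius $(i+1)\rho$.
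> (4) Otherwise, at least $|W|/2$ groups are not in-heavy. Proceed as in (3) with these groups and with in-balls, returning $(S,\ W\setminus S)$.
> **END ALGORITHM**

Figure 3: Splitting a piece. The balls computed in step (1) determine heaviness, since $z\in B^+(v,\Delta)$ exactly when $v\in B^-(z,\Delta)$.

**Lemma 8:** SPLIT fails with probability at most $|W|/(4k\lambda)$. If it does not fail, each unsettled part has at most $3|W|/4$ groups, and a settled part lies within one component. Its loop always ends with $i\le\ell$.

**Proof:** In step (2), the two outer parts are disjoint from $S$ and from $S'$ respectively, so the test in (2b) bounds their sizes. Every group of $S\cap S'$ reaches $v$ and is reached from $v$. By (i), all their nodes lie in one component.

In step (3), we have $|A_i|\le\lceil k/2^i\rceil$, so the loop ends with $i\le\ell$. We claim that $|B^+(A_i,i\rho)|\ge3|W|/8$. This holds for $i=0$ because $|A_0|\ge|W|/2$. When (3c) is reached, the balls of the two halves together cover more than $3|W|/4$ groups, which gives the claim for $i+1$. A returned set $S$ thus has between $3|W|/8$ and $3|W|/4$ groups. Step (4) is symmetric.

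Call a ball $B^\pm(v,\Delta)$ *misjudged* if it has fewer than $|W|/4$ groups and is declared heavy, or more than $3|W|/4$ and is not. By Hoeffding's inequality, each of the $2|W|$ balls is misjudged with probability at most $\exp(-s/8)\le1/(8k\lambda)$. Suppose that none is. Then (2b) cannot fail, since $r\ge\Delta$. Also, a singleton $A_i$ passes the test in (3a), since its group is not out-heavy and $(i+1)\rho\le\Delta$. The same applies to step (4). ∎

An edge between groups of $W$ is *cut* if SPLIT returns a partition in which its head lies in an earlier part than its tail.

**Lemma 9:** SPLIT never cuts an edge of length 0. It cuts any given edge of length 1 with probability at most $2/\rho$.

**Proof:** In each of the returned orders, a cut edge must leave the out-ball of radius $r$ or enter the in-ball of radius $r$. Suppose that $u\to u'$ leaves $B^+(A,r)$, and let $\delta$ denote distance from $A$ inside $W$. Then
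$$\delta(u)\le r<\delta(u')\le\delta(u)+\mathrm{length}(u\to u').$$
So the edge has length 1 and $r=\delta(u)$. The set $A$ and the range of $r$ are fixed before $r$ is drawn, so this has probability at most $1/\rho$. In-balls are symmetric, and at most two balls are used for cutting. ∎

> **ALGORITHM:** REARRANGE
> **INPUT:** An arrangement, which defines the edge lengths throughout the call.
> **OUTPUT:** An arrangement.
> (1) Start with a list containing one unsettled piece, the set of all groups.
> (2) Repeat $\lambda$ times:
>   (a) Run SPLIT on every unsettled piece with at least two groups.
>   (b) If any call fails, RETURN the input arrangement.
>   (c) Replace each such piece, in place, by its nonempty parts in the returned order.
> (3) Merge each piece of the list into one group, and RETURN the list.
> **END ALGORITHM**

Figure 4: One round of improvement.

**Lemma 10:** REARRANGE returns an arrangement in $O((e+F(n,k))\log^4k)$ time. It creates no new backward edge, and each backward edge remains backward with probability at most $1/2$.

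**Proof:** Suppose that no call fails. Since $k(3/4)^\lambda\le1$, Lemma 8 shows that every final piece is settled or is a single old group. So (i) holds. An edge is backward in the output only if it was cut by the call that separated its ends. By Lemma 9, it was then backward in the input. In particular, (ii) is preserved.

The pieces of one iteration have at most $k$ groups in total, so some call fails with probability at most $\lambda\cdot k/(4k\lambda)=1/4$. A given edge lies inside at most one piece per iteration. It is therefore cut with probability at most $2\lambda/\rho=1/4$. Adding the two gives $1/2$.

A call of SPLIT computes $O(s+\ell)=O(\log k)$ balls, each of radius at most $\Delta+\rho=O(\log^2k)$. Its other work is $O(|W|\log k)$. The pieces of an iteration are disjoint, so we compute the $j$-th balls of all calls together, with one application of Lemma 7 for each direction. There are $\lambda=O(\log k)$ iterations. ∎

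**Lemma 11:** The components of a keyed graph can be computed in topological order, with zero error, in $O((e+F(n,k))\log^5k)$ expected time.

**Proof:** Start with the arrangement of singletons, and apply REARRANGE until no edge is backward. The groups are then the components in topological order.

To test for backward edges, do the following for each $j=1,\ldots,\ell$. Divide the sequence of groups into consecutive pieces of $2^j$ groups, the last possibly shorter. In each piece $W$, let $A$ consist of the groups after the first $2^{j-1}$, and compute $B^+_W(A,1)$. This ball differs from $A$ exactly when an edge goes from $A$ to $W\setminus A$. Every such edge is backward. Conversely, number the groups from zero. A backward edge is detected at the level of the highest bit in which the numbers of its two groups differ. The test thus takes $\ell$ applications of Lemma 7.

At most $k^2$ ordered pairs of nodes are edges. By Lemma 10, a backward edge survives $i$ calls of REARRANGE with probability at most $2^{-i}$. The expected number of calls is therefore at most $\sum_{i\ge0}\min(1,k^22^{-i})=O(\log k)$. ∎

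**Theorem 2:** Suppose that the real min-plus product can be computed deterministically in $O(n^{3-\varepsilon})$ time, where $0<\varepsilon\le1$. Then a zero-error randomized algorithm finds a schedule for any RDTP with real constants, or reports that none exists, in expected time
$$O(T)+\tilde O\big(H^{1-\varepsilon/2}K+H^{1+\varepsilon/2}K^{1-\varepsilon/2}\big).$$
When the distance stage uses repeated squaring, this is
$$\tilde O\big(M+N^{3-\varepsilon/2}+KN^{1-\varepsilon/2}\big).$$
With the known value $\varepsilon=0.0069$, the expected time is $\tilde O(M+N^{2.997}+KN^{0.997})$, and it is $O(N^{2.997})$ on inputs of size $O(N^2)$.

**Proof:** Use Lemma 11 for step (3) of Figure 1. The first bound follows from Lemma 3, since $F$ is increasing in both arguments. If $K\ge H^2$, then $H^{1+\varepsilon/2}K^{1-\varepsilon/2}\le H^{1-\varepsilon/2}K$. Otherwise, the left side is at most $H^{3-\varepsilon/2}$. Together with $H\le N+1$ and $T=\tilde O(M+N^{3-\varepsilon})$, this gives the second bound. Finally, $3-0.0069/2<2.997$, and the slack absorbs the logarithms on inputs of size $O(N^2)$. ∎

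The saving is not confined to inputs of quadratic size. If $K\ge H^{1+\gamma}$ with $0<\gamma\le1$, the first bound improves the term $HK$ of Theorem 1 by a factor of $H^{\gamma\varepsilon/2}$, up to logarithms.

## An Application to Graph Diameter

One may ask whether Theorem 2 needs a tool as heavy as the fast min-plus product. The following reduction shows that any truly subcubic algorithm for RDTPs of quadratic size also decides, in truly subcubic time, whether the diameter of a weighted directed graph reaches a given value. The first truly subcubic algorithm for diameter is itself a consequence of (Alman and Vassilevska Williams 2026).

**Lemma 12:** Let $G$ be a simple directed graph on $n\ge2$ vertices with nonnegative real weights, and let $\Gamma>0$. In $O(n^2)$ time we can build an RDTP with $O(n)$ events, size $O(n^2)$ and no Type 3 constraints, which is consistent if and only if the diameter of $G$ is at least $\Gamma$.

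**Proof:** Enumerate the ordered pairs of distinct vertices as $(a_i,b_i)$, and let $\tau_i=2i\Gamma$. Use an event $Y$, and an event $X_v$ for each vertex $v$. The Type 1 constraints are $X_v-X_u\le w(u,v)$ for each edge, and $0\le X_v-Y\le\Gamma$ for each vertex. One Type 2 constraint requires $Y$ to be one of the $\tau_i$. For each $i$, we also forbid the open interval $(\tau_i,\tau_i+2\Gamma)$ to $X_{a_i}$, and the open interval $(\tau_i-\Gamma,\tau_i+\Gamma)$ to $X_{b_i}$. Each $X_v$ has $2(n-1)$ forbidden intervals, so its allowed values form one Type 2 constraint with $O(n)$ disjuncts.

If $Y=\tau_i$, every $X_v$ lies in $[\tau_i,\tau_i+\Gamma]$, and only the two forbidden intervals with index $i$ meet this range. They say exactly that $X_{a_i}=\tau_i$ and $X_{b_i}=\tau_i+\Gamma$. A schedule therefore implies $dist_G(a_i,b_i)\ge\Gamma$. Conversely, if this inequality holds, then $Y=\tau_i$ and $X_v=\tau_i+\min(\Gamma,dist_G(a_i,v))$ is a schedule. ∎

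## Conclusions and Future Work

We reduced RDTPs to finding the components of a keyed graph, and reduced that problem to min-plus products. On inputs of size $O(N^2)$, this lowers the running time from $O(N^5)$ to $O(N^3)$ by elementary deterministic means, and to $O(N^{2.997})$ in expectation. The second algorithm inherits the very large constants of current min-plus algorithms, so the first is the one suited to implementation.

Three questions remain open. Our only random choices are in SPLIT, and we do not know how to remove them. The reduction keeps half of the saving $\varepsilon$, and it may be possible to keep all of it. Finally, when $M$ and $K$ are both linear in $N$, both of our bounds remain at least quadratic in the worst case.
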